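# Only Hilbert Directions Can Be Left Unobserved in Finite-Library Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a squared Hilbert loss, $N-1$ linear observations of a hidden target rank a library of $N$ predictions. We ask how much of this saving survives when error is measured in another norm, and answer the question for every real Banach space $X$. The worst-case number of observations is exactly
$$
\min\{\dim X,\ c(X)+N-1\},
$$
where $c(X)$ is the codimension of the largest Hilbert $\ell_2$-summand of $X$. A generic library needs this number even to identify one winner. No smoothness or strict convexity is assumed. For maximum error and every $\ell_p$ error with $p\ne2$, selecting from almost any pair of predictions therefore requires observations that determine the entire target. We also prove a dimension-free stability theorem for nearly optimal selection. Finally, the classification fails for adaptive observations: there is a norm on $\ell_2$ for which five observations in two rounds rank every pair, although a generic pair admits no finite one-round rule.

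## 1 Introduction

Scientific workflows often produce several surrogate predictions of one physical field. Choosing among them is difficult because the reference solution is unavailable. Linear functionals of that solution are natural partial information, since each can be estimated by an adjoint calculation. It is therefore useful to know how many functionals a choice requires.

Liang and Liu [1] determined this number for squared Hilbert losses. Every comparison depends only on the projection of the target onto the span of the candidate differences, and no smaller bounded linear observation suffices. They note that their argument does not cover general $L^p$ losses, and they treat maximum error and frame-averaged root-mean-square error (RMSE) empirically. This leaves room for weaker reductions. Another norm might need $N^2$ observations, or half the number of grid values, or merely one fewer than reconstruction. Our question is which norms permit any saving, and how large it is.

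The closest earlier results concern two candidates and one observation. A norm is Euclidean if all its bisectors are hyperplanes [2,3]. In finite dimension at least three, it suffices that each bisector lie between two parallel hyperplanes (see [3]). Building on Skorik and Zaidenberg [4], Becerra Guerrero and Rodríguez Palacios [5] proved that a real Banach space is Hilbert if the directions of its isometric reflections are somewhere dense in the unit sphere. With several observations, a bisector need only be a cylinder over a possibly curved base, and these results no longer apply. In statistics, minimum-distance rules use one functional per pair to select within a factor of three in norm [6,7]. They do not determine when exact selection is possible.

We solve the problem for every norm, library size and number of observations. The main step is a rigidity statement. For almost every library in a finite-dimensional space, a direction along which one Voronoi cell is invariant must satisfy the parallelogram law against every vector. To prove this, we move the candidates and follow the invariant direction. The resulting constraint on the gradient of the norm is an ordinary differential equation that can be solved explicitly. The reflection theorem of [5] follows from the case of two candidates and one observation.

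## 2 Results

Let $X\neq\{0\}$ be a real Banach space, let $N\ge2$, and let $Y=(y_1,\dots,y_N)\in X^N$ be a library. For a target $t\in X$, set
$$
R_i(t)=\|t-y_i\|^2,\qquad G_{ij}(t)=R_j(t)-R_i(t).
$$
A *winner* at $t$ is a minimizer of $R_i(t)$.

A *$k$-observation rule* consists of a bounded linear map $T:X\to\mathbb R^k$ and an arbitrary decoder $\iota:\mathbb R^k\to\{1,\dots,N\}$. Both may depend on $Y$. The rule has *factor* $C\ge1$ if
$$
R_{\iota(Tt)}(t)\le C\min_iR_i(t)\qquad\text{for every }t\in X.
$$
Write $\rho_k(Y)\in[1,\infty]$ for the infimum of attainable factors. Exact selection, with any treatment of ties, implies $\rho_k(Y)=1$.

### 2.1 The largest Hilbert summand determines the number of observations

Let $H=H(X)$ be the set of vectors $h$ such that
$$
\|x+h\|^2+\|x-h\|^2=2\|x\|^2+2\|h\|^2\qquad\text{for every }x\in X. \tag{1}
$$
These are the $L^2$-summand vectors studied in [8,9]. The first two parts of the next lemma belong to that theory. Methods includes a full proof.

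**Lemma 1 (Hilbert summand).**

(a) *For each $h\in H$ there is $\beta_h\in X^*$ with*
$$
\|x+\lambda h\|^2=\|x\|^2+2\lambda\beta_h(x)+\lambda^2\|h\|^2\qquad(x\in X,\ \lambda\in\mathbb R). \tag{2}
$$

(b) *$H$ is a closed subspace and a Hilbert space. There is a linear projection $P$ onto $H$ with $\beta_h(x)=\langle Px,h\rangle_H$ and $\|x\|^2=\|x-Px\|^2+\|Px\|^2$.*

(c) *Put $c(X)=\dim(X/H)\in\{0,1,\dots,\infty\}$. As $E$ ranges over the finite-dimensional subspaces of $X$, the number $c(E)$ is nondecreasing under inclusion and has supremum $c(X)$.*

**Theorem 1 (Minimal linear observation for an arbitrary norm).** *Let*
$$
m_N(X)=\min\{\dim X,\ c(X)+N-1\}.
$$

(a) *If $m_N(X)<\infty$, then for every library $m_N(X)$ observations determine all gaps $G_{ij}$, and hence the complete ranking.*

(b) *For every integer $0\le k<m_N(X)$, the libraries with $\rho_k(Y)=1$ lie in a closed nowhere dense subset of $X^N$. If $\dim X<\infty$, this subset has Lebesgue measure zero.*

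*Proof of (a).* Define
$$
K(Y)=\{h\in H:\beta_h(y_j-y_1)=0\text{ for all }j\}.
$$
By (2), every gap is invariant under translation by $K(Y)$. By Lemma 1(b),
$$
\operatorname{codim}K(Y)=c(X)+\dim\operatorname{span}\{P(y_j-y_1):j\ge2\}\le m_N(X). \tag{3}
$$
Take $T$ with kernel $K(Y)$. ∎

For a Hilbert space, this is the decision quotient of [1]. Part (b) says that, for a generic library, the whole non-Hilbert part of the target must be observed as well.

### 2.2 A direction that can be ignored satisfies the parallelogram law

Call $h$ *blind* for $Y$ if, whenever candidate 1 is the unique winner at $t$, it is a winner at every point of $t+\mathbb Rh$. Every vector in the kernel of an exact rule is blind.

**Lemma 2 (Limits of blind vectors).** *Let $Y^\nu\to Y$ and $h_\nu\to h$. Suppose either that each $h_\nu$ is blind for $Y^\nu$, or that each $h_\nu$ lies in the kernel of a rule for $Y^\nu$ with factor $C_\nu\to1$. Then $h$ is blind for $Y$.*

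*Proof.* In the first case put $C_\nu=1$. If $h$ is not blind, candidate 1 is the unique winner at some $t$ and loses strictly at some $t+\lambda h$. For large $\nu$, the losses for $Y^\nu$ then satisfy
$$
\min_{j\ne1}R_j^\nu(t)>C_\nu R_1^\nu(t),\qquad
R_1^\nu(t+\lambda h_\nu)>C_\nu\min_jR_j^\nu(t+\lambda h_\nu). \tag{4}
$$
Thus $h_\nu$ is not blind. Moreover, a rule with factor $C_\nu$ must return candidate 1 at $t$ and another candidate at $t+\lambda h_\nu$, so $h_\nu$ is not in its kernel. ∎

Write $J(x)\in X^*$ for the derivative of the norm at $x$, where it exists. The next lemma is proved in Methods by perturbing the library.

**Lemma 3 (Gradient along a blind line).** *Let $\dim X<\infty$. For almost every library and every nonzero blind vector $h$, there are a constant $\Lambda$ and a set $Z$, with $Z\cup(-Z)$ dense in $X$, having the following property. For each $x\in Z$, the line $x+\mathbb Rh$ misses the origin, and there are $\phi,\psi\in X^*$ such that*
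$$
J(x+\lambda h)=\kappa(\lambda)(\phi+\lambda\psi),\qquad 0<\kappa(\lambda)\le\Lambda, \tag{5}
$$
*for almost every $\lambda\in\mathbb R$.*

**Proposition 1 (Rigidity of cylindrical Voronoi cells).** *If $\dim X<\infty$, then for almost every library $Y$ the set of blind vectors is exactly $K(Y)$.*

*Proof.* Vectors in $K(Y)$ are blind because they leave all gaps unchanged. Conversely, take a library of distinct candidates to which Lemma 3 applies, a blind vector $h\ne0$, and $x\in Z$. Put
$$
g(\lambda)=\|x+\lambda h\|>0,\qquad Q(\lambda)=\langle\phi+\lambda\psi,\ x+\lambda h\rangle .
$$
Euler's identity $\langle J(z),z\rangle=\|z\|$ and (5) give, almost everywhere,
$$
g=\kappa Q,\qquad g'=\kappa\langle\phi+\lambda\psi,h\rangle .
$$
Hence $Q\ge g/\Lambda$, and this holds everywhere by continuity. The polynomial $Q$ is therefore positive and tends to $+\infty$ in both directions, so it has degree exactly two.

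With the constant $\gamma=\langle\phi,h\rangle-\langle\psi,x\rangle$, we have $2\langle\phi+\lambda\psi,h\rangle=Q'+\gamma$. The locally Lipschitz function $\log(g^2/Q)$ thus satisfies
$$
\frac{d}{d\lambda}\log\frac{g^2}{Q}=\frac{\gamma}{Q}\qquad\text{almost everywhere}. \tag{6}
$$
The ratio $g^2/Q$ has the same positive limit $\|h\|^2/\langle\psi,h\rangle$ at $+\infty$ and $-\infty$. Integrating (6) over $\mathbb R$ forces $\gamma=0$.

Consequently $g^2$ is a quadratic polynomial, with leading coefficient $\|h\|^2$. This gives the identity in (1) at $x$. That identity is even and continuous in $x$, so it holds everywhere and $h\in H$.

Finally, candidate 1 is the unique winner at $y_1$. Blindness and (2) give
$$
0\le G_{1j}(y_1+\lambda h)=\|y_j-y_1\|^2-2\lambda\beta_h(y_j-y_1) \tag{7}
$$
for all $\lambda$ and $j$. Therefore $h\in K(Y)$. ∎

*Proof of Theorem 1(b).* Let $\mathcal B_k(X)$ be the set of libraries for which every finite-dimensional subspace $E\subset X$ contains a subspace of blind vectors of codimension at most $k$ in $E$. Lemma 2 and compactness of the Grassmannians of $E$ show that $\mathcal B_k(X)$ is closed and contains every library with $\rho_k(Y)=1$. We prove that
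$$
\mathcal B_k(X)\text{ has an interior point}\quad\Longrightarrow\quad k\ge m_N(X). \tag{8}
$$

Suppose first that $\dim X<\infty$. Equality holds in (3) for almost every library. Proposition 1 therefore shows that $\mathcal B_k(X)$ is null when $k<m_N(X)$. This proves both (8) and the measure statement.

Now let $\dim X=\infty$, and let $Y^0$ be an interior point of $\mathcal B_k(X)$. Take any finite-dimensional $E$ that contains the candidates of $Y^0$ and has $\dim E>k$. The set $\mathcal B_k(E)$ contains $\mathcal B_k(X)\cap E^N$, so it has an interior point. The finite-dimensional case gives $c(E)+N-1\le k$. Lemma 1(c) then gives $c(X)+N-1\le k$. ∎

To recover the reflection theorem of [5], let $I-2e^*\otimes e$ be an isometry, with $e^*(e)=1$. For $z\in\ker e^*$, the function $s\mapsto\|z+se\|$ is even and convex. The single observation $e^*$ therefore selects from every pair whose difference is parallel to $e$. If such directions are somewhere dense, then $m_2(X)\le1$ and $X$ is Hilbert.

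### 2.3 Common non-Hilbert losses require full reconstruction

**Corollary 1.** *Let $N\ge2$.*

(a) *If $X=X_1\oplus_pX_2$, with both summands nonzero and $p\in[1,\infty]\setminus\{2\}$, then $m_N(X)=\dim X$.*

(b) *Let $\dim X<\infty$ and $\ell:X\to\mathbb R$. Suppose that $a_\nu\ell(s_\nu x)\to\|x\|$ locally uniformly, for some positive numbers $a_\nu,s_\nu$. If for every library $k$ observations determine a minimizer of $\ell(t-y_i)$, then $k\ge m_N(X)$.*

*Proof.* (a) Every $h=(h_1,h_2)$ lies in a plane spanned by one vector from each summand. This plane is isometric to $\ell_p^2$, which is not Euclidean. By (2), every plane containing a nonzero element of $H$ is Euclidean. Hence $H=\{0\}$.

(b) Fix $Y$ and take an exact rule $T_\nu$ for the loss $\ell$ and the library $s_\nu Y$. Along a subsequence, the kernels converge to a subspace of codimension at most $k$. Write a vector of this subspace as $h=\lim h_\nu$ with $h_\nu\in\ker T_\nu$.

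Suppose that $h$ is not blind for the norm, and choose $t,\lambda$ as in the proof of Lemma 2. For large $\nu$, candidate 1 is then the unique $\ell$-winner at $s_\nu t$ and loses strictly at $s_\nu(t+\lambda h_\nu)$. These targets have the same observation, a contradiction. Thus $\mathcal B_k(X)=X^N$, and (8) applies. ∎

Part (a) covers weighted $\ell_p$ errors. It also covers the RMSE and maximum error of [1], which average spatial norms over frames and channels and are therefore $\ell_1$-sums. That study has three checkpoints, 91 frames, two fields and a $128\times128$ grid. Squared trajectory $L^2$ error needs two observations. For either of the other two metrics, almost every library on that grid needs all $2{,}981{,}888$.

Part (b) covers the coordinatewise Huber and log-cosh losses, with $s_\nu\to\infty$, and squared error plus a positive multiple of absolute error, with $s_\nu\to0$. In each case the limit is an $\ell_1$ norm, so the worst-case requirement is $\dim X$.

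Intermediate counts also occur. Let $\phi_1,\dots,\phi_r$, with $r\ge2$, be independent bounded functionals on $L^2[0,1]$, and set
$$
\|x\|^2=\|x\|_{L^2}^2+\max_i|\phi_i(x)|^2 .
$$
Since $H(\ell_\infty^r)=\{0\}$, here $H=\bigcap_i\ker\phi_i$. The requirement is exactly $r+N-1$.

### 2.4 Nearly optimal selection forces a nearly Hilbert summand

The classification is stable, with constants that do not depend on the dimension or the norm.

**Theorem 2 (Dimension-free stability).** *For $N\ge2$, $k\ge N-1$ and $\delta>0$, there is $\varepsilon=\varepsilon(N,k,\delta)>0$ with the following property. Suppose that $\dim X>k$ and $\rho_k(Y)<1+\varepsilon$ for every $Y\in X^N$. Then $X$ has a closed subspace $H_0$ of codimension at most $k-N+1$ such that*
$$
\bigl|\|x+h\|^2+\|x-h\|^2-2\|x\|^2-2\|h\|^2\bigr|\le\delta\bigl(\|x\|^2+\|h\|^2\bigr) \tag{9}
$$
*for all $x\in X$ and $h\in H_0$.*

*Proof.* Otherwise choose a counterexample $X_\nu$ for each $\varepsilon=1/\nu$. Let $X$ be their Banach ultraproduct along a free ultrafilter [10]. Auerbach bases of $(k+1)$-dimensional subspaces of the $X_\nu$ show that $\dim X>k$.

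Represent a library $Y\in X^N$ by libraries $Y^\nu$, and choose rules $T_\nu$ for them with factor $1+1/\nu$. Let $L\subset X$ consist of the classes of bounded sequences $h_\nu\in\ker T_\nu$. The argument of Lemma 2, with (4) holding along the ultrafilter, shows that every vector of $L$ is blind for $Y$.

Given $k+1$ vectors of $X$, choose for each $\nu$ a unit coefficient vector that combines their representatives into $\ker T_\nu$. The limiting coefficients give a nontrivial combination lying in $L$. Hence $\operatorname{codim}L\le k$. It follows that $\mathcal B_k(X)=X^N$, and (8) gives $c(X)\le k-N+1$.

In particular, $X$ is reflexive. The ultraproduct of the duals $X_\nu^*$ is a closed subspace of $X^*$ that separates points. By reflexivity and the Hahn–Banach theorem, it equals $X^*$. We can therefore write $H(X)=\bigcap_{i\le c(X)}\ker\phi^i$, with each $\phi^i$ represented by a bounded sequence $\phi^i_\nu\in X_\nu^*$.

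By the choice of $X_\nu$, inequality (9) fails for some $x_\nu\in X_\nu$ and $h_\nu\in\bigcap_i\ker\phi_\nu^i$. Normalize them so that $\|x_\nu\|^2+\|h_\nu\|^2=1$. Their classes $x\in X$ and $h\in H(X)$ violate (1) by at least $\delta$, a contradiction. ∎

### 2.5 A second round of observations breaks the classification

Suppose now that each functional may depend on earlier answers. This does not help deterministic exact selection in a Hilbert space. If $T$ lists the functionals queried at $t=y_1$, all targets in $y_1+\ker T$ produce the same answers. For distinct candidates, (7) then forces $\ker T$ to be orthogonal to every candidate difference.

For other norms the gain can be infinite, even arbitrarily close to the Hilbert norm $|\cdot|$.

**Theorem 3 (Unbounded gain from adaptivity).** *Let $0<\eta\le1$, and let $X$ be $\ell_2$ or $\mathbb R^n$ with $n\ge3$. There is a norm with $|x|^2\le\|x\|^2\le(1+\eta)|x|^2$ such that, for every $N\ge2$:*

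(a) *$m_N(X)=\dim X$;*

(b) *$2N+1$ linear observations in two rounds determine all gaps of any library of size $N$.*

*Proof.* Write $x=(u,z_1,z_2,\dots)$ with $u\in\mathbb R^2$. For each coordinate $z_j$, define
$$
S_j=\{r(\cos\theta,\sin\theta):r\ne0,\ 2^{-j}<\theta<2^{1-j}\}.
$$
These double cones are disjoint and lie in $\{u_1u_2>0\}$.

Choose a nonzero even function $g_j:\mathbb R^2\times\mathbb R\to[0,\infty)$ that is homogeneous of degree two, smooth away from the origin, and zero outside $\{(u,z):u\in S_j,\ |z|<|u|\}$. Its Hessian is bounded. Scale $g_j$ so that its gradient is $\eta2^{-j}$-Lipschitz. Then $g_j+\eta2^{-j-1}|\cdot|^2$ is convex and $g_j\le\eta2^{-j-1}|\cdot|^2$. Consequently,
$$
\|x\|^2=|x|^2+\Gamma(x),\qquad \Gamma(x)=\sum_jg_j(u,z_j),
$$
is convex, even and homogeneous of degree two. It defines a norm with the stated bounds.

For (a), let $h=(h_u,h_1,h_2,\dots)\in H$. By (2), there is a linear functional $\omega$ with
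$$
\Gamma(x+\lambda h)=\Gamma(x)+\lambda\omega(x)+\lambda^2\Gamma(h).
$$
Since $\Gamma$ vanishes on the open set $\{u_1u_2<0\}$, we have $\Gamma(h)=0$ and $\omega=0$. Thus $\Gamma$ is invariant along $h$.

Fix $j$ and choose $x$ with $g_j(u,z_j)>0$. Positivity of $\Gamma$ on $x+\mathbb Rh$ places $u+\mathbb Rh_u$ inside $\{u_1u_2>0\}$. That set contains no line, so $h_u=0$. Positivity now requires $|z_j+\lambda h_j|<|u|$ for every $\lambda$, so $h_j=0$. Hence $H=\{0\}$.

For (b), first observe the two $u$-coordinates of $t$ and the $N-1$ Euclidean products $\langle t,y_i-y_1\rangle$. The latter determine all differences $|t-y_j|^2-|t-y_i|^2$. For each $i$, the $u$-coordinate of $t-y_i$ is now known and lies in at most one cone $S_{j(i)}$. In the second round, observe the corresponding coordinates $z_{j(i)}$ of $t$, of which there are at most $N$. These determine every $\Gamma(t-y_i)$, and hence every gap. ∎

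## 3 Discussion

The saving found in [1] comes entirely from the Hilbert summand of the norm. Only the candidate-difference directions of that summand must be observed, whereas all of its complement is needed for a generic library. Asking only for a winner, or allowing ties to be broken freely, does not lower the count. In dimension at least three, saving even one observation on a positive-measure set of pairs forces the norm to split off a Euclidean plane.

These lower bounds concern guarantees over all targets, as does the minimality theorem of [1]. They are consistent with that paper's empirical success under other metrics, which uses a full corrected state on a restricted family of solutions. They show that a full state cannot be replaced by fewer fixed linear functionals while retaining a global guarantee for those metrics.

Three questions remain open. Theorem 2 gives no explicit value of $\varepsilon$. For convex losses that are not functions of a norm, Corollary 1(b) gives lower bounds but no classification. Finally, Theorem 3 shows that adaptive selection is governed by a different invariant, which we have not identified.

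## 4 Methods

### The Hilbert summand

*Proof of Lemma 1.* (a) By homogeneity, (1) holds for every multiple of $h$. The continuous function $\lambda\mapsto\|x+\lambda h\|^2-\lambda^2\|h\|^2$ is therefore midpoint affine, and hence affine. This gives (2), with
$$
\beta_h(x)=\lim_{\lambda\to\pm\infty}\frac{\|x+\lambda h\|^2-\lambda^2\|h\|^2}{2\lambda}.
$$
The quotient is convex in $x$ for $\lambda>0$ and concave for $\lambda<0$. Since $\beta_h(0)=0$, the function $\beta_h$ is linear. Nonnegativity of (2) gives $|\beta_h(x)|\le\|x\|\|h\|$.

(b) For $h,h'\in H$, two applications of (2) yield
$$
\|x+\lambda(h+h')\|^2=\|x\|^2+2\lambda\bigl(\beta_h(x)+\beta_{h'}(x)\bigr)+\lambda^2\|h+h'\|^2 .
$$
Thus $H$ is a subspace and $h\mapsto\beta_h$ is linear. Condition (1) is closed, and $\langle h,h'\rangle_H=\beta_h(h')$ is an inner product inducing the norm on $H$. The Riesz theorem defines $Px\in H$ by $\langle Px,h\rangle_H=\beta_h(x)$. Then $P$ is a linear projection and $\beta_h(x-Px)=0$ for every $h\in H$. The norm decomposition follows from (2).

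(c) For $E\subset E'$, including $E'=X$, we have $H(E')\cap E\subset H(E)$. Hence
$$
c(E)\le\dim\bigl(E/(H(E')\cap E)\bigr)\le c(E'). \tag{10}
$$
This proves monotonicity and settles the case of an infinite supremum. Otherwise the supremum is attained at some $E_0$. For finite-dimensional $E_0\subset E\subset E'$, equality holds throughout (10), so $H(E)\subset H(E')$. Every vector of $X$ lies in some such $E'$, whence $H(E)\subset H(X)$. The image of each such $E$ in $X/H(X)$ therefore has dimension at most $c(E_0)$. Thus $c(X)\le c(E_0)$. ∎

### Chord functions and the gauge of a Voronoi cell

The remaining two subsections prove Lemma 3. Let $n=\dim X<\infty$. Translate the library so that $y_1=0$, and write it as $D=(d_2,\dots,d_N)\in X^{N-1}$.

Call $d\ne0$ *regular* if the unit sphere contains no segment parallel to $d$. We use the theorem of Ewald, Larman and Rogers [11]: for $n\ge2$, the unit directions of segments in the boundary of a convex body in $\mathbb R^n$ have $\sigma$-finite $(n-2)$-dimensional Hausdorff measure. Thus almost every $d$ is regular. For $n=1$, every nonzero $d$ is regular.

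For regular $d$, define the chord function
$$
\mu_d(x)=\max\{s\ge0:\|x-sd\|\le\|x\|\}.
$$
The convex function $s\mapsto\|x-sd\|$ is constant on no interval. Therefore
$$
\operatorname{sign}\bigl(\|x-sd\|-\|x\|\bigr)=\operatorname{sign}\bigl(s-\mu_d(x)\bigr)\qquad(s>0). \tag{11}
$$
It follows that $\mu_d(x)$ is jointly continuous in $x$ and regular $d$. For $\theta>0$, we also have $\mu_d(\theta x)=\theta\mu_d(x)$ and $\mu_{\theta d}=\mu_d/\theta$.

The function $\mu_d$ is locally Lipschitz on $\Omega_d=\{\mu_d>0\}$. Indeed, near any point of $\Omega_d$ there are constants $s_0,s_1,b_0>0$ with $s_0<\mu_d(x)\le s_1$ and $\|x-s_0d\|\le\|x\|-b_0$. Take $x,x'$ in this neighbourhood with $s=\mu_d(x)\le s'=\mu_d(x')$. Convexity and the equality $\|x'-s'd\|=\|x'\|$ give
$$
\frac{b_0}{s_1}(s'-s)\le\|x-s'd\|-\|x\|\le2\|x-x'\|.
$$

The map $x\mapsto x-\mu_d(x)d$ takes $\Omega_d$ onto $\Omega_{-d}$. Its inverse $b\mapsto b+\mu_{-d}(b)d$ is locally Lipschitz and sends null sets to null sets. By Rademacher's theorem, the norm is therefore differentiable at both $x$ and $x-\mu_d(x)d$ for almost every $x\in\Omega_d$.

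Call the library $D$ *regular* if every $d_j$ is regular and the sets $\{x:\mu_{d_i}(x)=\mu_{d_j}(x)>0\}$ are null for $i\ne j$. For fixed $x$ and $d_i$, this equality holds for at most one $d_j$ on each regular ray. By Fubini's theorem, almost every library is regular.

For a regular library, put
$$
M(x)=M_D(x)=\max_j\mu_{d_j}(x).
$$
This function is continuous, positively homogeneous, and locally Lipschitz on $\{M>0\}$. By (11), candidate 1 is the unique winner precisely where $M<1$, and is a winner precisely where $M\le1$.

A vector $h$ is blind if and only if $M$ is invariant along $h$. Invariance clearly implies blindness. Conversely, if $h$ is blind and $s>M(x)$, applying blindness at $x/s$ gives $M(x+\lambda h)\le s$. Hence $M(x+\lambda h)\le M(x)$, and interchanging the two points gives equality. In particular, the blind vectors of a regular library form a subspace $B_D$.

Call $x$ *good* if the following conditions hold:

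- $M(x)>0$, and exactly one index $j$ attains the maximum;
- $M$ is differentiable at $x$;
- the norm is differentiable at $x$ and at $b=x-M(x)d_j$.

Almost every point of $\{M>0\}$ is good. At a good point, define
$$
\kappa(x)=-\langle J(b),d_j\rangle,\qquad \zeta(x)=\frac{J(b)}{\kappa(x)}.
$$
The number $\kappa(x)$ is the derivative of $s\mapsto\|x-sd_j\|$ at $s=M(x)$. By (11) and convexity,
$$
0<\kappa(x)\le\Lambda:=\max_j\|d_j\|.
$$
Differentiating the identity $\|x'\|=\|x'-M(x')d_j\|$, valid near $x$, gives
$$
J(x)=J(b)+\kappa(x)M'(x)=\kappa(x)\bigl(\zeta(x)+M'(x)\bigr). \tag{12}
$$

### Perturbation of the library

*Step 1: following a blind vector.* Let $\mathcal S_a$ be the set of regular libraries with $\dim B_D=a$. By the Lebesgue density theorem, almost every $D$ belongs to some $\mathcal S_a$ and is a density point of its closure. Fix such a library, a vector $0\ne h\in B_D$, and an arbitrary $e\in X$.

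At a density point, the distance from $D+\varepsilon(e,\dots,e)$ to $\mathcal S_a$ is $o(\varepsilon)$. We can therefore choose $\varepsilon_\nu\downarrow0$ and $D^\nu\in\mathcal S_a$ with
$$
d_j^\nu=d_j+\varepsilon_\nu e+o(\varepsilon_\nu)\qquad\text{for every }j.
$$
By Lemma 2, every subsequential limit of $B_{D^\nu}$ lies in $B_D$. The dimensions agree, so $B_{D^\nu}\to B_D$.

Fix a linear complement $L$ of $B_D$. For large $\nu$, the subspace $B_{D^\nu}$ is the graph of a linear map $B_D\to L$, and these maps tend to zero. Hence there are $w_\nu\in L$ with $w_\nu\to0$ and $h+w_\nu\in B_{D^\nu}$. Put $r_\nu=\varepsilon_\nu+\|w_\nu\|$ and pass to a subsequence along which
$$
\varepsilon_\nu/r_\nu\to\alpha,\qquad w_\nu/r_\nu\to w\in L,\qquad \alpha+\|w\|=1.
$$

*Step 2: the first variation.* Fix a good point $x$, with its index $j$ and endpoint $b$, and fix $\lambda\in\mathbb R$. Set
$$
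\tau_\nu=M_{D^\nu}(x+\lambda w_\nu)-M(x).
$$
By joint continuity, $\tau_\nu\to0$, and $j$ still attains the maximum for large $\nu$. Thus
$$
\|x+\lambda w_\nu\|=\bigl\|b+\lambda w_\nu-\tau_\nu d_j-\varepsilon_\nu M(x)e+o(\varepsilon_\nu)\bigr\|.
$$
Expanding at $x$ and $b$ gives
$$
\kappa(x)\tau_\nu=\lambda\langle J(x)-J(b),w_\nu\rangle+\varepsilon_\nu M(x)\langle J(b),e\rangle+o(r_\nu+|\tau_\nu|).
$$
Since $\kappa(x)>0$, we have $\tau_\nu=O(r_\nu)$. Using (12), we obtain
$$
\lim_\nu\frac{M_{D^\nu}(x+\lambda w_\nu)-M(x)}{r_\nu}
=\lambda\langle M'(x),w\rangle+\alpha M(x)\langle\zeta(x),e\rangle. \tag{13}
$$

Suppose that $x+\lambda h$ is also good. Both $M$ and $M'$ take the same values at $x$ and $x+\lambda h$. Moreover, because $h+w_\nu$ is blind for $D^\nu$,
$$
M_{D^\nu}(x)=M_{D^\nu}(x+\lambda h+\lambda w_\nu).
$$
Apply (13) at $x$ with parameter $0$, and at $x+\lambda h$ with parameter $\lambda$. The two left sides agree, so
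$$
\alpha M(x)\bigl\langle\zeta(x+\lambda h)-\zeta(x),\,e\bigr\rangle=-\lambda\langle M'(x),w\rangle. \tag{14}
$$

*Step 3: the coefficient $\alpha$ is positive.* Let $Z$ be the set of good points $x$ for which $x+\lambda h$ is good for almost every $\lambda$. This set does not depend on $e$. Since $\{M>0\}$ is invariant along $h$, Fubini's theorem shows that $Z$ has full measure in $\{M>0\}$.

If $\alpha=0$, then (14) gives $\langle M',w\rangle=0$ on $Z$. For every $s>0$, the locally Lipschitz function $\max\{M-s,0\}$ then has zero derivative in direction $w$ almost everywhere in $X$. It is therefore invariant along $w$. Letting $s\downarrow0$ shows that $M$ is invariant along $w$, so $w\in B_D\cap L=\{0\}$. This contradicts $\alpha+\|w\|=1$.

*Step 4: conclusion.* Fix $x\in Z$. Divide (14) by $\alpha M(x)$ and let $e$ run through a basis of $X$. We obtain $\psi\in X^*$ such that
$$
\zeta(x+\lambda h)=\zeta(x)+\lambda\psi
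$$
whenever $x+\lambda h$ is good. Equation (12) now gives (5), with $\phi=\zeta(x)+M'(x)$. The line $x+\mathbb Rh$ misses the origin because $M$ is positive on it.

Finally, if $M(x)=M(-x)=0$, then $x$ is the unique minimizer of the norm on $x+\mathbb Rd_2$. Such points form a null set. Hence $Z\cup(-Z)$ has full measure and is dense in $X$. This proves Lemma 3. ∎
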